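# Tight Bounds on the Communication Needed for Full Symmetry Breaking in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry-breaking constraint is *full* if it keeps exactly one solution from each class of symmetric solutions. We determine how much coupling such a constraint must add between the parts of a problem. If two contexts of a multi-context system exchange $w$ atoms, then $O(w^2)$ further atoms suffice to break all context-preserving symmetries, provided the number of rules inside a context is not limited. The same holds on every link of a tree of contexts. Our main result is a matching worst-case lower bound: there are systems of polynomial size for which every full constraint exchanges $\Omega(w^2)$ atoms. The bound is unconditional, and it holds for every choice of representatives and auxiliary atoms.

Furthermore, we consider single logic programs and symmetries that preserve the bags of a tree decomposition of width $w$. The worst-case treewidth after full symmetry breaking is $\Theta(w^2)$ for tight programs, $\Theta(w^2/\log w)$ for normal programs, and at most $w+O(\log w)$ for disjunctive programs. The lower bounds rest on an extremal theorem about quadratic forms over $\mathbb F_2$.

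# 1 Introduction

Answer set programming (ASP) can exploit two kinds of structure in a search problem. One is symmetry. A symmetry-breaking constraint (SBC; Crawford et al., 1996) discards solutions that are images of other solutions, and a full SBC leaves one solution per class. The other is loose coupling. A problem whose parts share few atoms can be distributed over a multi-context system (MCS; Brewka and Eiter, 2007), or solved along a tree decomposition (Jakl et al., 2009). This work asks how much loose coupling must be given up to remove all symmetry.

Drescher (2010) introduced symmetry detection and symmetry breaking for MCSs with ASP logics, and Drescher et al. (2011) extended them to heterogeneous contexts. Their distributed SBC spends fresh atoms on each permutation that it breaks, and it may link contexts that were independent before. A group can have exponentially many elements. Generators are no remedy: their constraints need not be full, and generating sets do not survive the join of partial symmetries (Drescher, 2010, Theorem 5.6). The communication that full symmetry breaking actually requires was left undetermined.

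The classical negative results concern lexicographically least representatives, or *lex-leaders*. These are hard to compute (Crawford et al., 1996), and their natural encodings can be exponentially large (Luks and Roy, 2004). For arbitrary representatives, Anders et al. (2024) give a conditional barrier: generating full SBCs for matrix models in polynomial time would place graph isomorphism in coNP. We follow their idea that a full SBC certifies inequivalence. When cost is measured in communication, it leads to an unconditional and tight bound.

**Contribution of this Paper**

As in Drescher's work, a symmetry of an MCS maps each context to itself. Our results are as follows.

1. Along any tree on the contexts, the lex-leaders for a suitable order can be selected with $O(w^2)$ new atoms on each edge whose cut is crossed by $w$ atoms (Theorem 4.2). This does not depend on the size of the group or of the contexts.

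2. In the worst case, every full SBC needs $\Omega(w^2)$ atoms, already for two contexts (Theorem 5.6). There are planar systems of $n$ contexts of constant size for which every full SBC that uses only existing links puts $\Omega(\sqrt n)$ atoms on some link (Theorem 5.7).

3. For symmetries that preserve the bags of a tree decomposition of width $w$, the worst-case treewidth under full symmetry breaking is $\Theta(w^2)$ with tight programs, $\Theta(w^2/\log w)$ with normal programs, and at most $w+O(\log w)$ with disjunctive programs (Theorems 4.3 and 5.8).

4. For two contexts, the quadratic lower bound persists if a constant number of solutions per class may survive (Theorem 5.6). If $O(w^2)$ may survive, then $O(w\log w)$ atoms suffice (Theorem 4.4).

The upper bounds concern communication and treewidth. They may use exponentially many rules in a context or bag. The lower bounds hold however many rules are used.

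The main difficulty is to get beyond $w\log w$. That many bits describe a permutation of the shared atoms, and so they certify that two solutions are symmetric. We show that certifying that two solutions are *not* symmetric can take $\Omega(w^2)$ bits.

**Organisation of this Paper**

Sections 2 and 3 collect the logical and group theoretic background. Section 4 presents the constraints, and Section 5 proves the lower bounds. Section 6 concludes. Logarithms are binary.

# 2 Logical Background

## 2.1 Answer Set Programming

**Definition 2.1.** A *logic program* is a finite set of *choice facts* $\{a\}\leftarrow$ and *rules*
$$a_1;\dots;a_\ell\leftarrow b_1,\dots,b_m,{\sim}c_1,\dots,{\sim}c_n .$$
It is *normal* if $\ell\le1$ in every rule. It is *tight* if, in addition, its atoms can be ordered so that in each rule the positive body atoms $b_j$ precede the head.

A rule with $\ell=0$ is an *integrity constraint*. A set $X$ of atoms is an *answer set* if it is a minimal model of the reduct with respect to $X$ (Gelfond and Lifschitz, 1991). In the reduct, $\{a\}\leftarrow$ becomes $a\leftarrow$ if $a\in X$ and is deleted otherwise. Choice facts and integrity constraints express any CNF formula, so our lower bound for tight programs covers SBCs in CNF.

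We use two standard results. In the first, choice facts count as rules.

**Theorem 2.1** (Fages, 1994). *A set $X$ is an answer set of a normal program iff it satisfies all rules and can be linearly ordered so that each $a\in X$ has a* supporting rule: *a rule with head $a$ whose body holds in $X$ and whose positive body atoms precede $a$.*

**Theorem 2.2** (Splitting; Lifschitz and Turner, 1994). *Suppose that no head atom of $P_2$ occurs in $P_1$. The answer sets of $P_1\cup P_2$ are the sets $X_1\cup X_2$, where $X_1$ is an answer set of $P_1$, and $X_2$ is an answer set of $P_2$ after the atoms of $P_1$ are evaluated according to $X_1$.*

A *tree decomposition* of a set of atoms is a tree with a *bag* $V_i$ of atoms at each node, such that the nodes containing any given atom form a nonempty subtree. For a program we also require that the atoms of each rule lie in a common bag. The *width* is $\max_i|V_i|-1$, and the *treewidth* of a program is the least width of a decomposition.

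Answer sets can be spliced across a small separator. This is the usual route from communication bounds to treewidth bounds (cf. Briquel et al., 2011).

**Lemma 2.3.** *Let the atoms of a normal program be partitioned into $L$, $Z$ and $R$, so that no rule meets both $L$ and $R$. The answer sets can be given at most $3^{|Z|}|Z|!$ labels such that $(X\setminus R)\cup(X'\cap R)$ is an answer set whenever $X$ and $X'$ have the same label. For a tight program, $3^{|Z|}$ labels suffice.*

*Proof.* Call a rule *right* if it meets $R$, and *left* otherwise. For each answer set $X$, fix an order and supporting rules as in Theorem 2.1. Its label records $X\cap Z$, the order on $X\cap Z$, and for each atom of $X\cap Z$ whether its supporting rule is left or right. For a tight program we use the order of Definition 2.1, which need not be recorded.

Let $X$ and $X'$ have the same label. The spliced set agrees with $X$ on $L\cup Z$ and with $X'$ on $Z\cup R$, so it satisfies all rules. The orders on $X\setminus R$ and $X'\setminus L$ agree on the intersection of these sets, and hence have a common linear extension. Every atom of the spliced set is then supported by a left rule chosen for $X$ or by a right rule chosen for $X'$. □

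## 2.2 Distributed Nonmonotonic Multi-Context Systems

**Definition 2.2.** A *multi-context system* consists of contexts $C_i=(kb_i,br_i)$ over disjoint finite alphabets $\mathcal A_i$. Here $kb_i$ is a normal program, and $br_i$ is a set of *bridge rules*
$$a\leftarrow(j_1:b_1),\dots,(j_l:b_l),{\sim}(j_{l+1}:b_{l+1}),\dots,{\sim}(j_m:b_m)$$
with $a\in\mathcal A_i$ and $b_h\in\mathcal A_{j_h}$. The case $j_h=i$ is allowed.

A *belief state* is a set $S$ of atoms, with *belief sets* $S_i=S\cap\mathcal A_i$. It is an *equilibrium* if each $S_i$ is an answer set of $kb_i$ together with the heads of those rules in $br_i$ whose bodies hold in $S$.

A context *imports* the atoms in the bodies of its bridge rules. Two contexts are *linked* if one imports from the other, and the links form the *topology*. A *cut* divides the contexts into two sides. Its *interface* is the set of atoms that belong to one side and are imported by the other.

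**Lemma 2.4.** *If two equilibria agree on the interface of a cut, then taking the first on one side and the second on the other gives an equilibrium.*

*Proof.* Each context has the same belief set and the same applicable bridge rules as in one of the two equilibria. □

# 3 Group Theoretic Background

Permutations act on the right. We write $S^g$ for the image of a set $S$ under $g$. If a group $G$ preserves a set $V$, then $G|_V$ denotes the group of restrictions to $V$.

**Definition 3.1.** A *symmetry* of a program is a permutation of its atoms that maps the program to itself. A *symmetry* of an MCS is a permutation of its atoms that preserves each $\mathcal A_i$, $kb_i$ and $br_i$.

By *solutions* we mean answer sets or equilibria. An *extension* of a program or MCS is obtained by adding atoms and rules, including bridge rules in the case of an MCS.

**Definition 3.2.** An extension *breaks a group $G$ of symmetries with redundancy $r$* if the restrictions of its solutions to the original atoms are original solutions, and include at least one and at most $r$ members of every $G$-orbit of solutions. For $r=1$ we call it a *full SBC*.

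Unless stated otherwise, $G$ is the group of all symmetries. The definition leaves the choice of representatives free. It also allows several solutions of the extension to have the same restriction, which only strengthens our lower bounds.

**Theorem 3.1** (Pyber, 1993). *The symmetric group on $w$ points has $2^{O(w^2)}$ subgroups.*

**The Dihedral Group and Quadratic Forms**

Let $D$ be the group of permutations of $\{1,2,3,4\}$ that preserve the partition $\{\{1,3\},\{2,4\}\}$. It is dihedral of order 8, and $a\in D$ is determined by the pair $(1^a,2^a)$. We fix an isomorphism of $D$ with the group on $\mathbb F_2^3$ given by
$$(x,y,c)(x',y',c')=(x+x',\ y+y',\ c+c'+xy').$$
Elements of $D^k$ are then triples $(x,y,c)$ of vectors in $\mathbb F_2^k$.

A *quadratic form* is a function $q(x)=\sum_{i\le j}q_{ij}x_ix_j$ on $\mathbb F_2^k$. A matrix is *alternating* if it is symmetric with zero diagonal. Let $B_q$ be the alternating matrix with entries $q_{ij}$ above the diagonal. Then
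$$q(x+x')=q(x)+q(x')+x\cdot B_qx'. \tag{3.1}$$
By (3.1), the set
$$H_q=\Big\{(x,y,c)\in D^k \;\Big|\; y=B_qx,\ \sum_i c_i=q(x)\Big\}$$
is closed under products, and so is a subgroup. Let $z$ be the central involution of $D^k$ that has $c_1=1$ and all other coordinates zero.

**Definition 3.3.** Quadratic forms $p$ and $q$ are *compatible* if $p(x)=q(x)$ for every $x$ with $B_px=B_qx$.

**Lemma 3.2.** *The cosets $H_q$ and $H_pz$ are disjoint iff $p$ and $q$ are compatible.*

*Proof.* A triple $(x,y,c)$ lies in both iff $y=B_qx=B_px$ and $\sum_ic_i=q(x)=p(x)+1$. □

# 4 Symmetry Breaking

## 4.1 Distributed Symmetry-breaking Constraints

Instead of treating permutations one at a time, we let each part of a system report which permutations of its interface remain available.

Consider a tree decomposition $(T,(V_i))$ of the atoms, a partition of the atoms into possibly empty blocks $\mathcal A_i\subseteq V_i$, and a group $G$ that preserves every bag and every block. Call $G$ *join-closed* if it contains every permutation that agrees on each bag with some element of $G$.

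Root $T$ and number its nodes $1,\dots,n$ in preorder. Order the atoms block by block, and compare sets of atoms lexicographically. For $i>1$, let $I_i$ be the intersection of $V_i$ with the bag of its parent. A *message* on this edge is a group of permutations of $I_i$.

Given a set $S$ of atoms with $S_i=S\cap\mathcal A_i$, define
$$\begin{aligned}
F_i&=\{\pi\in G|_{V_i}\mid \pi|_{I_i}\in \mathit{down}_i\},\qquad F_1=G|_{V_1},\\
\mathit{up}_i&=\{\pi|_{I_i}\mid \pi\in G|_{V_i},\ S_i^\pi=S_i,\ \pi|_{I_j}\in \mathit{up}_j\text{ for all children }j\text{ of }i\},\\
\mathit{down}_j&=\{\pi|_{I_j}\mid \pi\in F_i,\ S_i^\pi=S_i,\ \pi|_{I_{j'}}\in \mathit{up}_{j'}\text{ for all children }j'<j\text{ of }i\},
\end{aligned}\tag{4.1}$$
where in the last line $j$ is a child of $i$. These equations have a unique solution. The messages $\mathit{up}$ are determined from the leaves upwards, and then the messages $\mathit{down}$ from the root downwards. Node $i$ needs only $S_i$ and the messages on its own edges.

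**Lemma 4.1.** *Let $G$ be join-closed. Then $S$ is the lex-leader of its orbit iff $S_i\le S_i^\pi$ for all $i$ and all $\pi\in F_i$.*

*Proof.* For a set $Z$ of nodes, let $G_Z$ be the subgroup that fixes $S_l$ for every $l\in Z$. Suppose $i\notin Z$. For each neighbour $j$ of $i$, let $Z_j$ be the part of $Z$ in the component of $T-i$ that contains $j$. We claim that
$$G_Z|_{V_i}=\{\pi\in G|_{V_i}\mid \pi|_{V_i\cap V_j}\in G_{Z_j}|_{V_i\cap V_j}\text{ for all neighbours }j\}.\tag{4.2}$$

The inclusion from left to right is clear. Conversely, given $\pi$, choose $g_j\in G_{Z_j}$ that agrees with $\pi$ on $V_i\cap V_j$. Define $g$ to be $\pi$ on $V_i$, and $g_j$ on the bags in the component of $j$. This is consistent, because those bags meet the remaining bags only in $V_i\cap V_j$. The map $g$ permutes each bag, so it is a permutation, and it lies in $G$ because $G$ is join-closed. By construction $g\in G_Z$, which proves (4.2).

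Adding $i$ to $Z$ adds just the condition $S_i^\pi=S_i$. Let $T_i$ be the subtree rooted at $i$. Induction with (4.2), first upwards and then downwards, gives
$$\mathit{up}_i=G_{T_i}|_{I_i},\qquad \mathit{down}_i=G_{\{1,\dots,i-1\}}|_{I_i},\qquad F_i=G_{\{1,\dots,i-1\}}|_{V_i}.$$
Here we use that the nodes before a child $j$ of $i$ are $1,\dots,i$ and the nodes in the subtrees of the earlier children.

Finally, $S^g<S$ iff there is an $i$ with $g\in G_{\{1,\dots,i-1\}}$ and $S_i^g<S_i$. □

**Theorem 4.2.** *Let $T$ be any tree on the contexts of an MCS. For each edge $e$ of $T$, let $w_e$ be the size of the interface of the cut defined by $e$. There is a full SBC whose new bridge rules run along the edges of $T$ and import $O(w_e^2)$ new atoms across $e$. It has exactly one equilibrium per orbit.*

*Proof.* Let $V_i$ be the union of $\mathcal A_i$ and the interfaces of the edges at $i$. An atom then lies in the bags of the subtree spanned by its own context and the contexts that import it. So the $V_i$ form a tree decomposition, and adjacent bags meet in the interface of their edge. Symmetries preserve these bags. Their group is join-closed, since all rules of $C_i$ lie within $V_i$.

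By Theorem 3.1, a message on $e$ can be written with $O(w_e^2)$ bits. Represent each bit by a new atom of the sender, which the receiver copies with a bridge rule. For each value of the arguments in (4.1), add rules whose bodies describe that value and whose heads are the bits to be set. Add an integrity constraint for each value of $S_i$ and $\mathit{down}_i$ that fails the test of Lemma 4.1.

No new rule has an original atom in its head. By Theorem 2.2, the equilibria of the extension are the original equilibria that pass all tests, each extended by the unique solution of (4.1). □

If the topology is itself a tree, no new link is needed.

**Example 4.1.** Let $C_1$ choose freely among $a,b$ and $C_2$ among $c,d$, with bridge rules $c\leftarrow(1:b)$ and $d\leftarrow(1:a)$. The only nontrivial symmetry is $(a\ b)(c\ d)$. If $S_1=\emptyset$, then $\mathit{down}_2$ contains $(a\ b)$, and $C_2$ discards $\{c\}$ in favour of $\{d\}$. If $S_1=\{b\}$, then $\mathit{down}_2$ is trivial, and $C_2$ keeps $\{c\}$.

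## 4.2 Symmetry Breaking and Treewidth

Within a single program, recursion and disjunction can compare messages through fewer atoms than the messages have bits. That positive cycles can save a logarithmic factor in treewidth is due to Hecher (2023). The disjunctive case below uses the saturation technique of Eiter and Gottlob (1995), with addressed bits in the spirit of Fichte et al. (2020).

**Theorem 4.3.** *Let $P$ be a program with a tree decomposition of width $w\ge2$, and let $G$ be the group of symmetries of $P$ that preserve every bag. There is a full SBC $P\cup P^*$ for $G$, with exactly one answer set per orbit, of treewidth*

1. *$O(w^2)$, with $P^*$ tight;*
2. *$O(w^2/\log w)$, with $P^*$ normal;*
3. *$w+O(\log w)$, with $P^*$ disjunctive.*

*In each case $P^*$ has $2^{O(w^2)}$ rules per bag and no atom of $P$ in a head.*

*Proof.* By duplicating bags, assume that the tree has degree at most three. Let $\mathcal A_i$ be $V_i$ minus the bag of its parent. The group $G$ is join-closed, because each rule lies within a bag.

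A *configuration* of node $i$ consists of a set $S_i$ and messages on the edges at $i$ that satisfy the equations (4.1) and the test of Lemma 4.1 at $i$. Introduce an atom for each configuration $\kappa_1,\dots,\kappa_h$ of $i$. Select exactly one by
$$\{\kappa_j\}\leftarrow\qquad o_j\leftarrow\kappa_j\qquad o_j\leftarrow o_{j-1}\qquad\leftarrow\kappa_j,o_{j-1}\qquad\leftarrow{\sim}o_h ,$$
omitting rules that mention $o_0$. Integrity constraints on $\kappa_j$ and single atoms of $\mathcal A_i$ ensure that the selected configuration has the correct $S_i$.

It remains to ensure that the configurations at the two ends of an edge $e$ assign it the same *value*, that is, the same pair of messages. Values have $\lambda=\Theta(w^2)$ bits, where we take $\lambda$ to be a power of two. We use a set $E_e$ of new atoms, and rules that each contain only atoms of $E_e$ and at most one configuration atom. Replacing node $i$ by a path with bags
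$$V_i\cup\bigcup_{e\ni i}E_e\cup\{\kappa_j,o_j,o_{j-1}\}$$
then gives width at most $w+3\max_e|E_e|+3$. Below, $\kappa$ and $\kappa'$ range over the configurations at the two ends of $e$.

*Tight case.* Use atoms $u_1,\dots,u_\lambda$. Add $u_s\leftarrow\kappa$ if bit $s$ of the value of $\kappa$ is 1. Add $\leftarrow\kappa',u_s$ or $\leftarrow\kappa',{\sim}u_s$, according as bit $s$ of the value of $\kappa'$ is 0 or 1.

*Normal case.* Encode values as permutations of $\{1,\dots,b\}$, where $b=O(w^2/\log w)$. If $\kappa$ has value $\sigma$ and $\kappa'$ has value $\tau$, add
$$v_{\sigma(1)}\leftarrow\kappa\qquad v_{\sigma(s+1)}\leftarrow\kappa,u_{\sigma(s)}\qquad v'_{\tau(1)}\leftarrow\kappa'\qquad v'_{\tau(s+1)}\leftarrow\kappa',u_{\tau(s)}$$
for $s<b$. Also add $u_s\leftarrow v_s,v'_s$ and $\leftarrow{\sim}u_s$ for all $s$. The atoms $u_s$ must be derived in both of the selected orders. This is possible iff the two orders are equal.

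*Disjunctive case.* Use an atom $\mathit{sat}$ and $1+\log\lambda$ pairs $u,\bar u$, with the rules
$$u;\bar u\leftarrow\qquad u\leftarrow\mathit{sat}\qquad\bar u\leftarrow\mathit{sat}\qquad\leftarrow{\sim}\mathit{sat}.$$
A choice of one atom from each pair encodes a position $s$ and a bit $\beta$. Write $[s,\beta]$ for this set of atoms. Add $\mathit{sat}\leftarrow\kappa,[s,\beta]$ if bit $s$ of the value of $\kappa$ equals $\beta$. Add $\mathit{sat}\leftarrow\kappa',[s,\beta]$ if bit $s$ of the value of $\kappa'$ differs from $\beta$. An answer set must contain all of $E_e$. This set is minimal iff every choice derives $\mathit{sat}$, that is, iff the selected values are equal.

In each case the rules for $e$ have one answer set if the values agree, and none otherwise. Theorem 2.2 and Lemma 4.1 complete the proof. □

## 4.3 Partial Symmetry Breaking

Much less communication is needed if some symmetric solutions may remain. We use the fact that every orbit contains equally many pairs of a point and a permutation fixing it. This fact also underlies the sampling method of Dixon and Wilf (1983).

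**Theorem 4.4.** *Every MCS with two contexts and $w\ge2$ interface atoms has an extension with $O(w\log w)$ interface atoms that breaks its symmetries with redundancy $O(w^2)$.*

*Proof.* Let $\Gamma$ be the restriction of $G$ to the interface, and let $N$ be the kernel of this restriction. Since $G$ is join-closed, $N$ is the direct product of its restrictions to $\mathcal A_1$ and $\mathcal A_2$. Each context keeps one belief set from each $N$-orbit, which needs no communication. The group $\Gamma$ acts on the set $X_i$ of $N$-orbits of belief sets of $C_i$, and it remains to break its action on $X_1\times X_2$. Fix a base point in each $\Gamma$-orbit on $X_1$ and on $X_2$.

For each $s\le|\Gamma|^2$, choose a set $W_s\subseteq\Gamma^2$ by including each pair independently with probability $\min(1,\mu/s)$. The parameter $\mu$ is fixed below.

Context $C_1$ admits only base points $b_1$. Let $H$ be the stabiliser of $b_1$. Suppose $C_2$ holds $x_2$, whose orbit has base point $b_2$ with stabiliser $K$. It guesses $g,h\in\Gamma$ with $b_2^g=x_2$ and $x_2^h=x_2$, and sends $g$, $h$ and $|K|$. Then $C_1$ checks that $h\in H$ and $(g,h)\in W_{|H||K|}$. Choice facts and integrity constraints implement this with $O(w\log w)$ interface atoms.

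Consider the orbit of $(b_1,b_2^{g_0})$. The eligible $g$ form the double coset $Kg_0H$. For each of them there are $|H\cap g^{-1}Kg|=|H||K|/|Kg_0H|$ eligible $h$. Hence there are exactly $s=|H||K|$ eligible pairs.

If $s\le\mu$, all of them are accepted. Otherwise the number accepted is binomial with mean $\mu$. It is zero with probability at most $e^{-\mu}$, and by the Chernoff bound it exceeds $6\mu$ with probability at most $2^{-6\mu}$. By Theorem 3.1 there are $2^{O(w^2)}$ triples $(H,K,g_0)$. So for a suitable $\mu=O(w^2)$, some choice of the sets $W_s$ accepts between 1 and $6\mu$ pairs for every orbit. □

# 5 Lower Bounds

We first show that pairwise compatible quadratic forms are rare. We then build an MCS in which a cheap SBC would divide all quadratic forms into few pairwise compatible families.

## 5.1 Compatible Quadratic Forms

**Theorem 5.1.** *A family of pairwise compatible quadratic forms on $\mathbb F_2^k$ contains at most a fraction $2^{-k^2/1280+O(k)}$ of all quadratic forms.*

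The idea behind this statement comes from quantum information. The vectors $((-1)^{q(x)})_x$ are stabiliser states, and two forms are compatible iff their vectors are not orthogonal. The obstruction we quantify is the one in the square of Mermin (1990). The closest result we know is by Karanjai et al. (2018), who derive a quadratic memory bound for simulating stabiliser circuits. They show that every large set of stabiliser states admits a measurement with no outcome that is possible for all the states. We need the stronger conclusion that the set contains an orthogonal pair.

Our proof estimates a moment of high order, an approach suggested by hypercontractivity for spaces of linear maps (Ellis et al., 2023). It is self-contained. The first lemma adapts the rank argument for tournament matrices (de Caen, 1991).

**Lemma 5.2.** *Let $C\in\mathbb F_2^{t\times t}$ satisfy $C_{ij}+C_{ji}=1$ for all $i\ne j$. Let $\varphi_1,\dots,\varphi_t:\mathbb F_2^k\times\mathbb F_2^k\to\{\pm1\}$. For independent uniform vectors $x_i,y_i\in\mathbb F_2^k$,*
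$$\Big|\,\mathbb E\,(-1)^{\sum_{i,j}C_{ij}\,x_i\cdot y_j}\prod_i\varphi_i(x_i,y_i)\Big|\le2^{-k(t-1)/8}.$$

*Proof.* Choose disjoint index sets $I$ and $J$ of the same size $\rho$ such that the submatrix $C[I,J]$ is nonsingular, with $\rho\ge0$ as large as possible. Let $K$ be the set of the remaining $t-2\rho$ indices. For distinct $a,b\in K$, the matrix $C[I\cup\{a\},J\cup\{b\}]$ is singular, so
$$C_{ab}=C[a,J]\;C[I,J]^{-1}\,C[I,b].$$
Thus $C[K,K]$ is the sum of a diagonal matrix and a matrix of rank at most $\rho$. Adding the transpose cancels the diagonal matrix, so $C[K,K]+C[K,K]^{\mathsf T}$ has rank at most $2\rho$. But this matrix is the identity plus the all-ones matrix, and has rank at least $|K|-1$. Hence $\rho\ge(t-1)/4$.

Now fix all variables except $x_i$ for $i\in I$ and $y_j$ for $j\in J$. Since $I$ and $J$ are disjoint, the expression takes the form $f(x_I)\,f'(y_J)\,(-1)^{\langle x_I,y_J\rangle}$. Here $f$ and $f'$ take values $\pm1$, and $\langle\cdot,\cdot\rangle$ is a nondegenerate bilinear form in dimension $k\rho$. The matrix with entries $(-1)^{\langle x_I,y_J\rangle}$ is a Hadamard matrix, of operator norm $2^{k\rho/2}$. So the average has absolute value at most $2^{-k\rho/2}$. □

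*Proof of Theorem 5.1.* By compatibility, there is a function $\varphi:\mathbb F_2^k\times\mathbb F_2^k\to\{\pm1\}$ with $\varphi(x,B_qx)=(-1)^{q(x)}$ for all $x$ and all $q$ in the family. For an arbitrary form $q$, put
$$f(q)=\mathbb E_x\,\varphi(x,B_qx)(-1)^{q(x)}.$$
Then $f=1$ on the family. For even $t$, the density of the family is therefore at most $\mathbb E_qf(q)^t$.

*Expanding the moment.* Let $X$ and $Y$ be $k\times t$ matrices with columns $x_i$ and $y_i$. We have
$$\mathbb E_qf(q)^t=2^{-kt}\sum_{X,Y}\ \prod_i\varphi(x_i,y_i)\cdot\mathbb E_q\Big[\mathbf 1[B_qX=Y]\,(-1)^{\sum_iq(x_i)}\Big].$$
If $B_qX=Y$, then (3.1) gives
$$\sum_iq(x_i)=q\Big(\sum_ix_i\Big)+\sum_{i<j}x_i\cdot y_j .$$
The coefficients $q_{ii}$ are independent of $B_q$. Hence the inner expectation vanishes unless $\sum_ix_i=0$. In that case it equals $(-1)^{\sum_{i<j}x_i\cdot y_j}\Pr[BX=Y]$, where $B$ is a uniform alternating matrix.

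Let $N=\ker X\subseteq\mathbb F_2^t$ have dimension $d$, and put $u=t-d$. Then
$$\Pr[BX=Y]=2^{-ku+u(u+1)/2}\cdot\mathbf 1[YN=0]\cdot\mathbf 1[X^{\mathsf T}Y\text{ is alternating}].$$
To see this, change bases so that the columns of $X$ are the first $u$ unit vectors followed by zeros. The equation $BX=Y$ then requires the last $d$ columns of $Y$ to vanish, and it prescribes the first $u$ columns of $B$. These have an alternating top block and $ku-u(u+1)/2$ free entries.

Grouping the terms by $N$ yields
$$\mathbb E_qf(q)^t=\sum_N2^{u(u+1)/2}\,2^{kd}\,E_N. \tag{5.1}$$
The sum is over the subspaces $N$ that contain the all-ones vector, and for uniform $X$ and $Y$,
$$E_N=\mathbb E\Big[\mathbf 1[\ker X=N]\,\mathbf 1[YN=0]\,\mathbf 1[X^{\mathsf T}Y\text{ is alternating}]\,(-1)^{\sum_{i<j}x_i\cdot y_j}\prod_i\varphi(x_i,y_i)\Big].$$

*Two bounds on $E_N$.* The first two indicators give
$$|E_N|\le2^{-2kd}.\tag{5.2}$$

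For the second bound we expand all three indicators. Möbius inversion in the lattice of subspaces gives
$$\mathbf 1[\ker X=N]=\sum_{N'\supseteq N}(-1)^j\,2^{j(j-1)/2}\,\mathbf 1[XN'=0],\qquad j=\dim(N'/N).$$
By the Gaussian binomial theorem, the absolute values of the coefficients sum to $\prod_{i=0}^{u-1}(1+2^i)\le2^{t(t+1)/2}$.

The conditions $XN'=0$ and $YN=0$ are linear, so their indicators are averages of characters. A character factors over the columns, and can be absorbed by replacing the $i$-th factor $\varphi$ with another sign function $\varphi_i$.

Finally, the indicator that $X^{\mathsf T}Y$ is alternating is the average of $(-1)^{\sum_{i,j}A_{ij}x_i\cdot y_j}$ over all symmetric matrices $A$. The sign $(-1)^{\sum_{i<j}x_i\cdot y_j}$ adds 1 to each entry of $A$ above the diagonal. The resulting matrix satisfies the hypothesis of Lemma 5.2. Hence
$$|E_N|\le2^{t(t+1)/2}\,2^{-k(t-1)/8}.\tag{5.3}$$

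*Conclusion.* By (5.2), $2^{kd}|E_N|\le|E_N|^{1/2}$. Every subspace of $\mathbb F_2^t$ is the row space of an upper triangular matrix, so (5.1) has at most $2^{t(t+1)/2}$ terms. With (5.3) we obtain
$$\mathbb E_qf(q)^t\le2^{\frac54t(t+1)-k(t-1)/16}.$$
Taking a positive even $t=k/40+O(1)$ makes the exponent $-k^2/1280+O(k)$. □

The following consequence is independent of logic programming.

**Corollary 5.3.** *Let two parties each hold a coset of a permutation group on $w$ points. The nondeterministic communication complexity of certifying that the cosets are disjoint is $\Theta(w^2)$.*

*Proof.* By Theorem 3.1, a coset can be sent in $O(w^2)$ bits. Conversely, $D^k$ acts faithfully on $4k$ points, and each pair $(H_q,H_qz)$ is disjoint. If the pairs for $p$ and $q$ share a certificate, then it also certifies $(H_q,H_pz)$. So $p$ and $q$ are compatible by Lemma 3.2. Now apply Theorem 5.1. □

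## 5.2 A Hard Multi-Context System

For $k\ge2$, a *half* consists of $k$ lines. Each line starts at a *source gate*. Any two lines $i<j$ meet once, at a *crossing gate*, and the crossings occur in lexicographic order. The gates divide the lines into *wires*, and the last wire of each line is *terminal*. This is the planar wiring diagram of bubble sort.

Each gate $\nu$, with set $W_\nu$ of incident wires, is given two distinct subgroups $R_{\nu,0}$ and $R_{\nu,1}$ of $D^{W_\nu}$. For a source gate, $R_{\nu,s}$ is defined by $y=0$ and $c=sx$. For the crossing of lines $i$ and $j$, with primes marking the outgoing wires, it is defined by
$$x_i'=x_i,\quad x_j'=x_j,\quad y_i'=y_i+sx_j,\quad y_j'=y_j+sx_i,\quad c_i'+c_j'=c_i+c_j+sx_ix_j .$$
These sets are closed under products. For the last equation, multiply by a second solution with $x$-coordinates $\xi_i,\xi_j$. The group law adds $s(x_i\xi_j+x_j\xi_i)$ more to $c_i'+c_j'$ than to $c_i+c_j$, and this is the cross term of $s(x_i+\xi_i)(x_j+\xi_j)$.

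The *network* consists of a left and a right half that share their terminal wires. The system $M_{k,m}$ consists of $m$ disjoint copies of the network, with one context for each wire and each gate.

- A wire $e$ has four atoms $e_1,\dots,e_4$, a choice fact for each, and the integrity constraints $\leftarrow e_1,e_3$ and $\leftarrow e_2,e_4$.
- A gate $\nu$ has an atom and a choice fact for each right coset $Q$ of $R_{\nu,0}$ or $R_{\nu,1}$. For each tuple $(a_e)_{e\in W_\nu}\in Q$ it has a bridge rule with head $Q$. The body consists of $(e:e_{1^{a_e}})$ and ${\sim}(e:e_{2^{a_e}})$ for all $e\in W_\nu$.

Every context has at most 64 atoms.

**Lemma 5.4.** *The symmetry group $G$ of $M_{k,m}$ is the direct product of one copy of $D$ for each wire. It acts on gate atoms by right multiplication.*

*Proof.* A symmetry acts on each wire $e$ as some $\gamma_e\in D$. It therefore maps the body for $(a_e)$ to the body for $(a_e\gamma_e)$. A gate atom is determined by the set of bodies of its rules, so $Q$ is mapped to $Q\cdot(\gamma_e)_{e\in W_\nu}$. Conversely, every choice of the $\gamma_e$ defines a symmetry in this way. □

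We also need to *merge* several contexts into one without gaining symmetries. List the contexts to be merged and take the union of their rules. For the $j$-th context add a *tag* atom $t_j$, the rule $a\leftarrow t_j$ for each of its atoms $a$, and, if $j>1$, the rule $t_j\leftarrow t_{j-1}$.

These are the only rules whose body is a single positive literal. Hence a symmetry permutes the tags. It fixes each of them, because they form a directed path, and so it preserves the atoms of each former context. Thus Lemma 5.4 still holds after merging. Tags are false in every solution.

A *state* is a set that contains exactly one atom of each gate and no other atom. No bridge rule is applicable in a state, so every state is an equilibrium. The set of states is invariant under $G$. We write a state as $(\alpha,\beta)$, where $\alpha$ and $\beta$ are its parts in the left and right halves.

**Lemma 5.5.** *Let $2^m>r^2$. Let $\mathcal S$ be a set of states of $M_{k,m}$ that contains at least one and at most $r$ members of each orbit of states. Suppose that $\mathcal S$ is labelled by a set $\Lambda$ so that $(\alpha,\beta')\in\mathcal S$ whenever $(\alpha,\beta)$ and $(\alpha',\beta')$ have the same label. Then*
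$$\log|\Lambda|\ \ge\ \frac{k^2/1280-O(k)}{r+1}-4km .$$

*Proof.* Write $G=G_L\times\Gamma\times G_R$. Here $\Gamma=(D^k)^m$ belongs to the terminal wires, and $G_L$ and $G_R$ belong to the other wires on the left and on the right.

For a quadratic form $q$, let $\alpha_q$ select the subgroup $R_{\nu,s}$ itself at each left gate, in all $m$ copies. Here $s=q_{ii}$ at the source of line $i$, and $s=q_{ij}$ at the crossing of $i<j$. Define $\beta_q$ in the same way on the right.

*Stabilisers.* We claim that the stabiliser of $\alpha_q$ in $G_L\times\Gamma$ projects onto $H_q^m\le\Gamma$. It suffices to consider one copy. An assignment of elements of $D$ to the wires fixes $\alpha_q$ iff it satisfies the equations of all left gates. Then $x$ is constant along each line, and summing the equations gives $y=B_qx$ and $\sum_ic_i=q(x)$ on the terminal wires.

Conversely, every $x$ extends to a solution, gate by gate. Flipping $c$ on lines $i$ and $j$ from their crossing onwards preserves all equations. Hence every terminal vector $c$ with the required sum occurs. This proves the claim, and the same holds for $\beta_q$.

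*Orbits.* For $\varepsilon\in\mathbb F_2^m$, let $z_\varepsilon=(z^{\varepsilon_1},\dots,z^{\varepsilon_m})\in\Gamma$, and put
$$S(q,p,\varepsilon)=(\alpha_q,\ \beta_p^{\,z_\varepsilon}).$$
By the claim, $S(q,p,\varepsilon)$ and $S(q,p,\varepsilon')$ lie in one orbit iff $H_q^m$ meets $H_p^m z_{\varepsilon+\varepsilon'}$. Lemma 3.2, applied in each copy, gives two facts.

(a) The $2^m$ states $S(q,q,\varepsilon)$ lie in distinct orbits.

(b) If $p$ and $q$ are incompatible, all states $S(q,p,\varepsilon)$ lie in one orbit.

*Signatures.* For each $q$ and $\varepsilon$, choose $g_{q,\varepsilon}\in G$ with $S(q,q,\varepsilon)^{g_{q,\varepsilon}}\in\mathcal S$. For fixed $q$, these are more than $r^2$ distinct states, by (a). So we can select $r+1$ of them that have pairwise distinct left parts, or $r+1$ that have pairwise distinct right parts.

The *signature* of $q$ lists three items for each selected state: its $\varepsilon$, the $\Gamma$-component of $g_{q,\varepsilon}$, and its label. There are at most $(2^m8^{km}|\Lambda|)^{r+1}$ signatures.

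Let $p$ and $q$ have the same signature. Assume that the selected states for $q$ have distinct left parts; the other case is symmetric. For each listed $\varepsilon$, combine the left part of the state for $q$ with the right part of the state for $p$. The labels agree, so this gives $r+1$ distinct members of $\mathcal S$.

The $\Gamma$-components agree too. Hence the combined state is $S(q,p,\varepsilon)^g$, where $g$ consists of the $G_L$-component of $g_{q,\varepsilon}$, the common $\Gamma$-component, and the $G_R$-component of $g_{p,\varepsilon}$. These $r+1$ members of $\mathcal S$ cannot all lie in one orbit. By (b), $p$ and $q$ are compatible.

By Theorem 5.1, there are therefore at least $2^{k^2/1280-O(k)}$ signatures. Taking logarithms gives the lemma. □

## 5.3 Interfaces and Treewidth

**Theorem 5.6.** *There are constants $\delta,C>0$ with the following property. For all $w,r\ge1$ there is an MCS with two contexts, $O(w^2)$ rules and at most $w$ interface atoms, such that every extension that breaks its symmetries with redundancy $r$ has at least*
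$$\frac{\delta\,w^2}{r\log^2(2r)}-Cw$$
*interface atoms. In particular, every full SBC has $\Omega(w^2)$ interface atoms.*

*Proof.* Let $m=\lfloor2\log r\rfloor+1$ and $k=\lfloor w/(4m)\rfloor$. If $k<2$, the bound is vacuous for suitable constants. Otherwise, merge the left halves of $M_{k,m}$, including the terminal wires, into one context, and the rest into another. The interface consists of the $4km$ atoms of the terminal wires.

Consider an extension with redundancy $r$ and $w'$ interface atoms. Let $\mathcal S$ be the set of states that it keeps. For each of them choose an equilibrium of the extension that restricts to it, and label the state by the interface values of that equilibrium. By Lemma 2.4, Lemma 5.5 applies with $|\Lambda|=2^{w'}$. The bound follows, since $m\le2\log(2r)$. □

Lemma 2.4 does not depend on the logic used inside a context. The bound therefore also holds for extensions in any other local logic.

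**Theorem 5.7.** *For infinitely many $n$ there is an MCS with $n$ contexts of at most 64 atoms each, and a planar topology of degree at most four, such that every full SBC that adds no link exchanges $\Omega(\sqrt n)$ atoms on some link.*

*Proof.* Take $M_{k,1}$, which has $n=\Theta(k^2)$ contexts. Only $k$ links join the terminal wires to the right gates. Lemmas 2.4 and 5.5, applied to this cut with $r=1$, show that these links together carry $\Omega(k^2)$ atoms. □

By contrast, on a tree of contexts of constant size, Theorem 4.2 needs only a constant number of atoms per link.

**Theorem 5.8.** *For every sufficiently large $w$ there is a tight program $P$ with $O(w^4)$ rules and a tree decomposition of width at most $w$, whose bags are preserved by all symmetries of $P$, such that the following holds. Every full SBC $P'\supseteq P$ has treewidth $\Omega(w^2)$ if $P'$ is tight, and $\Omega(w^2/\log w)$ if $P'$ is normal.*

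*Proof.* Take $k^2$ halves that all share the same $k$ terminal wires. List the terminal wires first. Then list the halves one after another, with their gates in order, each gate followed by its nonterminal outgoing wires. Merge all these contexts in this order, and read the bridge rules as ordinary rules. The resulting program $P$ is tight and has $O(k^4)$ rules. As before, its symmetry group has one factor $D$ for each wire.

Call a former context together with its tag a *unit*. Let the $j$-th bag consist of unit $j$ and all earlier units that share a rule with unit $j$ or a later one. These are among the terminal wires, one pending wire per line, and a constant number of further units. This is a path decomposition of width $O(k)$ whose bags are preserved by all symmetries. Choose $k=\Theta(w)$ so that the width is at most $w$.

Now consider a tree decomposition of $P'$ of width $w'$. Call the atoms of the gates and nonterminal wires of a half its *interior*. The interiors are pairwise disjoint, and each is connected through the rules of $P$. Hence the bags that meet an interior form a subtree.

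If these subtrees intersect pairwise, then they have a common node, by the Helly property of subtrees. In that case $w'+1\ge k^2$.

Otherwise, some edge of the tree separates two of the subtrees. It defines a partition $L,Z,R$ as in Lemma 2.3, with $|Z|\le w'+1$, one interior inside $L$, and another inside $R$. These two halves form a copy of $M_{k,1}$. Its states are answer sets of $P$. Their orbits are the same as in $M_{k,1}$, because the remaining wires act trivially on them.

Label each state kept by $P'$ with the label, from Lemma 2.3, of an answer set that restricts to it. Lemma 5.5 with $m=r=1$ shows that there are $2^{\Omega(k^2)}$ labels. So $3^{|Z|}\ge2^{\Omega(k^2)}$ if $P'$ is tight, and $3^{|Z|}|Z|!\ge2^{\Omega(k^2)}$ if $P'$ is normal. Both bounds follow. □

# 6 Conclusions

For symmetries that preserve contexts, full symmetry breaking squares the interface in the worst case. Exchanging two subgroups per edge of a tree attains this bound, and it does so with lex-leaders. No other choice of representatives improves the worst case by more than a constant factor.

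For a single program and symmetries that preserve bags, the cost in treewidth depends on the language. Tight programs, and hence CNF constraints, pay the square. Positive recursion saves a logarithmic factor, and disjunction reduces the cost to an additive logarithmic term.

**Future Work**

Our hard groups are direct products of dihedral groups, and we do not know whether abelian groups also force a quadratic interface. The exact trade-off between redundancy and communication, bounded by Theorems 4.4 and 5.6, is open. Finally, Theorem 4.3 does not cover symmetries that move bags, such as the exchange of isomorphic components.
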